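\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=2cm, bottom=2cm]{geometry}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\ID}{\mathfrak{D}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A Berry--Esseen inequality without moments\\ and linear processes with arbitrary innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Short title:} linear processes with arbitrary innovations}
\footnotetext{\textit{MSC 2020 subject classifications}. Primary 60F05, secondary 60E07, 60G10, 60G50.}}

\begin{abstract}
We prove that a convergent weighted sum $\sum_j d_j\xi_j$ of i.i.d.\ random variables, with $0<\sum_j d_j^2<\infty$, is within Kolmogorov distance $C\sum_j|d_j|^3/(\sum_jd_j^2)^{3/2}$ of an infinitely divisible law. The constant $C$ is absolute, and no moment or regularity condition is imposed. For a linear process with a non-zero square summable filter, the partial sums approach the infinitely divisible laws uniformly over all innovation distributions, and hence over all ways of tapering them, if and only if the memory is not strongly negative. The order of the bound cannot be improved. For a class of short memory processes containing $3\xi_k+\xi_{k-1}$ the exact uniform rate is $n^{-1/2}$, in contrast with Arak's rate $n^{-2/3}$ for independent summands.
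\end{abstract}

\section{Introduction and formulation of the results}

Let $\{\xi_j,\ j\in\bz\}$ be independent and identically distributed (i.i.d.) innovations with a law $F$, and let $a=\{a_j,\ j\ge0\}$ be a filter with $0<\|a\|^2:=\sum_ja_j^2<\infty$. Put $a_j=0$ for $j<0$. The corresponding linear process and its partial sums are
\begin{equation}\label{lin}
X_k=\sum_{j=0}^\infty a_j\xi_{k-j},\qquad S_n=\sum_{k=1}^nX_k=\sum_{j=-\infty}^nd_{n,j}\xi_j,\qquad d_{n,j}=\sum_{k=1}^na_{k-j}.
\end{equation}
Paulauskas \cite{P1} studied these sums when $F$ changes with $n$. His innovations are centered Pareto variables with exponent $0<\alpha<2$, whose tail is replaced by an exponential one beyond a level $b_n$. In line with the terminology of \cite{CS}, the tapering is called hard if $nb_n^{-\alpha}\to\infty$ and soft if $nb_n^{-\alpha}\to0$. His filters satisfy $a_j\sim j^{-\beta}$ and one of the conditions
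\begin{equation}\label{cases}
{\rm (i)}\ \tfrac12<\beta<1;\qquad {\rm (ii)}\ \beta>1,\ \sum_ja_j\ne0;\qquad {\rm (iii)}\ 1<\beta<\tfrac32,\ \sum_ja_j=0,
\end{equation}
which give positive, zero and negative memory. Under restrictions on the parameters, hard tapering leads to Gaussian limits and soft tapering to stable ones. A correction of \cite{P1} and later improvements are described in \cite{P2}.

To use such results one has to know the form of the tail, the form of the filter and the regime of tapering. We ask what can be said about $S_n$ when none of these is known. The question is suggested by the proof of the Gaussian limit in \cite{P1}, which rests on the Lyapunov fraction
\begin{equation}\label{lyap}
\ell(d_n)\cdot\frac{E|\xi_1|^3}{(E\xi_1^2)^{3/2}},\qquad\text{where}\quad \ell(d):=\frac{\sum_j|d_j|^3}{\big(\sum_jd_j^2\big)^{3/2}},\quad d_n=\{d_{n,j}\}.
\end{equation}
By the Berry--Esseen inequality this product bounds, up to a constant, the distance from $S_n$ to a normal law. The first factor depends only on the filter. The second is of order $b_n^{\alpha/2}$, and it makes the bound useless when $b_n$ is large. Our main result says that the second factor can be deleted, for every $F$, if normal laws are replaced by infinitely divisible ones.

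Let $\rho$ denote the uniform distance between distribution functions, let $\ID$ be the class of infinitely divisible laws on $\bbr$, and write $\rho(S,\ID)=\inf_{D\in\ID}\rho(\mathcal L(S),D)$.

\begin{teo}\label{thm1}
There is an absolute constant $C$ with the following property. If $\xi_1,\xi_2,\dots$ are i.i.d., $0<\sum_jd_j^2<\infty$, and the series $S=\sum_jd_j\xi_j$ converges a.s., then
$$
\rho(S,\ID)\le C\,\frac{\sum_j|d_j|^3}{\big(\sum_jd_j^2\big)^{3/2}}.
$$
\end{teo}

\begin{remark}\label{rem1}
For $n$ equal weights the estimation of $\sup_F\rho(S,\ID)$ is a classical problem of Kolmogorov. He obtained the rates $n^{-1/5}$ and $n^{-1/3}$, and Arak \cite{Arak} found the exact order $n^{-2/3}$; see \cite{AZ,CN} for the history. For arbitrary weights the best earlier bound known to us comes from the inequalities for accompanying laws due to Le Cam \cite{LeCam} and Zaitsev \cite{Z87}, which are reviewed in \cite{GZ}. With an optimal truncation level, Zaitsev's inequality gives the order $\delta^{2/3}$, where $\delta=\max_j|d_j|/(\sum_jd_j^2)^{1/2}\ge\ell(d)$. For $n$ comparable weights this is $n^{-1/3}$, and accompanying laws cannot do better even if the weights are equal \cite{IP}. Theorem \ref{thm1} gives $n^{-1/2}$, which turns out to be the true order in this setting. Sharper bounds for weighted sums, under moment and structural assumptions on the summands, are given in \cite{CE}.
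\end{remark}

We return to linear processes. Put $\sigma_n^2=\sum_jd_{n,j}^2$ and
$$
\Delta_n(a)=\sup_F\rho(S_n,\ID),
$$
where the supremum is over all $F$ for which the series defining $X_k$ converges a.s. We shall see that $\sigma_n$ either tends to infinity or is bounded. The second case is called strongly negative memory in \cite{P0,P1}.

\begin{teo}\label{thm2}
For every non-zero square summable filter,
\begin{equation}\label{gen}
\Delta_n(a)\le C\ell(d_n)\le 2C\big(\|a\|/\sigma_n\big)^{1/2},
\end{equation}
and $\Delta_n(a)\to0$ if and only if $\sigma_n\to\infty$. If $a_j\sim j^{-\beta}$, then, with the cases as in \eqref{cases},
$$
\Delta_n(a)=\begin{cases}
O(n^{-1/2})&\text{in {\rm (i)}, in {\rm (ii)}, and in {\rm (iii)} with }\beta<4/3,\\
O(n^{-1/2}\ln n)&\text{in {\rm (iii)} with }\beta=4/3,\\
O(n^{3\beta-9/2})&\text{in {\rm (iii)} with }\beta>4/3.
\end{cases}
$$
\end{teo}

\begin{remark}
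The constants here depend on the filter only. The bounds therefore hold simultaneously for all $\alpha$ and $b_n$, including tapering that is neither hard nor soft, and the case $\alpha\beta<1$, in which the untapered process does not exist. The condition $\sigma_n\to\infty$ is that of Ibragimov's central limit theorem for a fixed $F$ with finite variance \cite[Theorem 18.6.5]{IL}. Its sufficiency in Theorem \ref{thm2}, with a slower rate, could also be deduced from the inequalities mentioned in Remark \ref{rem1}. Since the weights in Theorem \ref{thm1} are arbitrary, that theorem also applies to filters depending on $n$, as in \cite{P2}, and to linear random fields.
\end{remark}

One might expect Arak's rate to persist at least for finite moving averages. It does not. Multiplying the filter by a non-zero constant does not change $\Delta_n(a)$, so in the next statement we normalize its sum.

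\begin{teo}\label{thm3}
Suppose that $\sum_{j\ge0}a_j=1$ and that the tails $r_k=\sum_{j>k}a_j$, $k\ge0$, are square summable. Suppose also that, for some $k_0$,
\begin{equation}\label{arith}
2r_{k_0}\notin\{0,\pm r_0,\pm r_1,\dots\}+\bz .
\end{equation}
Then there are constants $0<c_a\le C_a<\infty$ such that, for all large $n$,
$$
c_an^{-1/2}\le\Delta_n(a)\le C_an^{-1/2}.
$$
The lower bound holds already for one two-point law $F$, not depending on $n$. In particular, $\ell(d)$ in Theorem \ref{thm1} cannot be replaced by $o(\ell(d))$.
\end{teo}

\begin{remark}
After normalization, \eqref{arith} holds for $X_k=3\xi_k+\xi_{k-1}$ and for the autoregression $X_k=\vartheta X_{k-1}+\xi_k$ with $0<\vartheta<1/3$. More generally, fix $a_1,a_2,\dots$, not all zero, with square summable tails; for instance, $a_j\sim j^{-\beta}$ with $\beta>3/2$. Choosing $k_0$ with $|r_{k_0}|$ maximal, we see that the normalized filter satisfies \eqref{arith} for all but countably many values of $a_0$. We do not claim that the rates of Theorem \ref{thm2} are exact in cases (i) and (iii), and we do not treat joint distributions of several partial sums.
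\end{remark}

\begin{remark}
The proof of Theorem \ref{thm1} begins, as in the work of Kolmogorov and Le Cam, by splitting $F$ at suitable quantiles. The difficulty is that Poissonization inflates the variance, while the usual cure, centering the summands, destroys any lattice structure of $S$. For lattice variables there is an old remedy, which is to reduce the Poisson intensity and add an integer shift; see \cite{Mesh,BC}. With arbitrary weights and arbitrary $F$ no lattice is given. Instead, we remove a part of the L\'evy measure and replace it by \emph{one random draw} from the compound Poisson law that it generates. Proposition \ref{prop2} shows that this preserves the probabilities of short intervals. Proposition \ref{prop1}, proved by means of maximal correlation, does the same for the Poissonization.
\end{remark}

\section{Proofs}

Until the end of the proof of Theorem \ref{thm1}, the letter $c$ denotes positive absolute constants, possibly different in different places, and $\lesssim$ means inequality up to an absolute constant. Products of measures are convolutions, and $\delta_x$ is the unit mass at $x$.

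For a finite measure $\lambda$ with total mass $|\lambda|$ and Fourier transform $\hat\lambda$, let $e(\lambda)$ be the compound Poisson law with characteristic function $\exp(\hat\lambda-|\lambda|)$, and put
$$
\psi_\lambda(t)=\int(1-\cos tx)\,\lambda(dx),\qquad B(\lambda)=(1-|\lambda|)\delta_0+\lambda\quad(\text{if }|\lambda|\le1).
$$
The following inequalities are elementary:
\begin{equation}\label{el1}
\big|\hat\lambda-|\lambda|\big|^2\le2|\lambda|\psi_\lambda,\qquad |\widehat{B(\lambda)}|\le e^{-(1-|\lambda|)\psi_\lambda},\qquad |\widehat{B(\lambda)}-\widehat{e(\lambda)}|\le|\lambda|\psi_\lambda,
\end{equation}
\begin{equation}\label{el2}
1-\cos(x\pm x')\le2(1-\cos x)+2(1-\cos x'),\qquad 1-\cos x\ge x^2/3\quad(|x|\le2).
\end{equation}
We shall also use $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ and the telescoping bound
\begin{equation}\label{tel}
\Big|\prod_jz_j-\prod_jz_j'\Big|\lesssim e^{-\sum_jc_j}\sum_j|z_j-z_j'|,\qquad\text{if }|z_j|,|z_j'|\le e^{-c_j},\ 0\le c_j\lesssim1 .
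\end{equation}

Let $Q(G,h)=\sup_xG([x,x+h])$ be the concentration function of a law $G$. We need the standard estimates (see \cite[Chapter III]{Petrov} and \cite[Chapter II]{AZ})
\begin{equation}\label{ess}
Q(G,h)\lesssim h\int_{|t|\le1/h}|\hat G(t)|\,dt,\qquad\text{with the reverse inequality if }\hat G\ge0,
\end{equation}
\begin{equation}\label{kr}
\Gamma(\lambda,h):=h\int_{|t|\le1/h}e^{-\psi_\lambda(t)}dt\lesssim\Big(\int\min(1,x^2/h^2)\,\lambda(dx)\Big)^{-1/2}.
\end{equation}
We also need Zaitsev's theorem \cite{Z83} (see also \cite[Theorem 1]{GZ}): for any finite family of measures with $|\lambda_j|\le p\le1$,
\begin{equation}\label{zai}
\rho\Big(\prod_jB(\lambda_j),\ e\Big(\sum_j\lambda_j\Big)\Big)\lesssim p .
\end{equation}

For a finite signed measure $H$, let $\|H\|_h$ be the supremum of $|H(I)|$ over intervals $I=(x,x']$ of length at most $h$. Intervals with rational endpoints suffice. This norm is translation invariant and does not increase under convolution with a probability law. For probability laws $G,G'$,
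\begin{equation}\label{smooth}
\rho(G,G')\lesssim\int_{|t|\le1/h}|\hat G(t)-\hat G'(t)|\frac{dt}{|t|}+\|G-G'\|_h .
\end{equation}
Indeed, take a law $\omega$ with $\int|x|\,\omega(dx)\lesssim h$ and with $\hat\omega$ supported in $[-1/h,1/h]$. The integral bounds $\rho(G\omega,G'\omega)$ by the inversion formula, and a shift by $x$ changes the distribution function of $G-G'$ by at most $(1+|x|/h)\|G-G'\|_h$.

In the classical smoothing inequality the last term of \eqref{smooth} is estimated by a concentration function. The next two propositions gain a small factor over that estimate. In their proofs $\Pi_m=(mh,(m+1)h]$, $m\in\bz$.

\begin{prop}\label{prop1}
Let $\lambda_j$ be finitely many measures with $|\lambda_j|\le p$, $0<p\le1$, and let $G_1,G_2$ be laws with $Q(G_i,h)\le\gamma$. Then
$$
\Big\|\Big(\prod_jB(\lambda_j)-e\Big(\sum_j\lambda_j\Big)\Big)G_1G_2\Big\|_h\lesssim p^{2/3}\gamma .
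$$
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop1}]
It is enough to prove the bound with $\prod_jB(\lambda_j/2)^2$ in place of $e(\sum_j\lambda_j)$. We can then apply it to the measures $2^{-i}\lambda_j$, each repeated $2^i$ times, and sum over $i\ge0$, since $B(2^{-i}\lambda)^{2^i}\to e(\lambda)$ in total variation.

Take independent pairs $(Z_j,Z_j')$ with the laws
$$
(1-|\lambda_j|)\,\delta_0\otimes\delta_0+\tfrac12\lambda_j\otimes\delta_0+\tfrac12\delta_0\otimes\lambda_j .
$$
Then $Z_j+Z_j'$ has law $B(\lambda_j)$, and each coordinate has law $B(\lambda_j/2)$. If $f(0)=g(0)=0$, then $f(Z_j)g(Z_j')=0$. Moreover, $(Ef(Z_j))^2\le\frac p2Ef(Z_j)^2$, whence $(Ef(Z_j))^2\le p\operatorname{Var}f(Z_j)$, and likewise for $g$. Thus the maximal correlation of $Z_j$ and $Z_j'$, that is, the supremum of the correlations of their square integrable functions, is at most $p$. For independent pairs, the maximal correlation of the vectors $(Z_j)_j$ and $(Z_j')_j$ is the largest of the individual ones \cite{Wits}, so it is also at most $p$.

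Let $Z$ be $\sum_jZ_j$ plus a variable with law $G_1$, and let $Z'$ be $\sum_jZ_j'$ plus a variable with law $G_2$. The two added variables are independent of each other and of the pairs. For an interval $A$ of length at most $2h$, the conditional probability of $\{Z\in A\}$ given $(Z_j)_j$ is at most $2\gamma$, so its variance is at most $2\gamma\PP(Z\in A)$. The same holds for $Z'$. Hence, for any two such intervals,
\begin{equation}\label{cov}
\big|\PP(Z\in A,Z'\in A')-\PP(Z\in A)\PP(Z'\in A')\big|\le2p\gamma\sqrt{\PP(Z\in A)\PP(Z'\in A')} .
\end{equation}

Fix $I=(x,x']$ of length at most $h$. We have to compare the probabilities of $\{Z+Z'\in I\}$ under the joint law and under the product of the marginals. Put $u_m=\PP(Z\in\Pi_m)$ and $v_m=\PP(Z'\in I-\Pi_m)$. Then $\sum_mu_m=1$, $\sum_mv_m\le2$ and $v_m\le2\gamma$. Given an integer $k\ge1$, use quantiles to divide each $\Pi_m$ into at most $2k$ intervals $A$, each of which is a single point or satisfies $\PP(Z\in A)\le u_m/k$. The sets $A^-=\bigcap_{z\in A}(I-z)$ and $A^+=\bigcup_{z\in A}(I-z)$ are subintervals of $I-\Pi_m$, and
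$$
\sum_A\ind{Z\in A,\,Z'\in A^-}\le\ind{Z+Z'\in I}\le\sum_A\ind{Z\in A,\,Z'\in A^+}.
$$
By \eqref{cov} and the Cauchy--Schwarz inequality, passing to the product law changes the expectation of either sum by at most
$$
2p\gamma\sum_m\sqrt{2ku_mv_m}\le4p\gamma\sqrt k.
$$
A point $z'$ lies in $A^+\setminus A^-$ only if $A$ meets both $I-z'$ and its complement. This happens for at most two intervals $A$, and never for a single point. So under the product law the expectations of the two sums differ by at most $\sum_m2u_mv_m/k\le4\gamma/k$. The choice $k=\lceil p^{-2/3}\rceil$ completes the proof.
\end{proof}

\begin{prop}\label{prop2}
Let $\lambda,\nu$ be finite measures with $\lambda\le\theta\nu$, $0<\theta\le1/2$, and suppose that $Q(e(\nu/4),h)\le\gamma$. If $Y$ has law $e(\lambda)$, then
$$
E\big\|\delta_Y\,e(\nu-\lambda)-e(\nu)\big\|_h\lesssim\sqrt\theta\,\gamma .
$$
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop2}]
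Put $k=\lfloor1/(2\theta)\rfloor$ and $G=e((\nu-k\lambda)/2)$. Then $Q(G,h)\le\gamma$, and the measure to be estimated is $H_Y$, where
$$
H_y=\delta_y\,e(\lambda)^{k-1}G^2-e(\lambda)^kG^2 .
$$
It suffices to show that $E\,s(Y)H_Y(I(Y))\lesssim\gamma/\sqrt k$ for every measurable choice of signs $s(y)$ and half-open intervals $I(y)$ of length at most $h$.

Let $Y_1,\dots,Y_k$ be independent copies of $Y$, and let $Z$ be independent of them, with law $G$. Define
$$
g_y(x)=s(y)\,G(I(y)-x),\qquad\bar g(x)=Eg_Y(x),\qquad\Phi(x)=\sum_{i=1}^k\big(g_{Y_i}(x)-\bar g(x)\big).
$$
Conditioning on $Y_i$ in the $i$th term, and then using $Q(G,h)\le\gamma$, we get
\begin{equation}\label{phi}
k\,E\,s(Y)H_Y(I(Y))=E\Phi(Y_1+\dots+Y_k+Z)\le\Big(\gamma\sum_mE\sup_{x\in\Pi_m}\Phi(x)^2\Big)^{1/2}.
\end{equation}

We treat $\Phi$ on $\Pi_m$ as an empirical process. Put $v_m(y)=G(I(y)-\Pi_m)$. Take i.i.d.\ pairs $(Y_i,\eta_i)$ such that, given $Y_i$, the variable $\eta_i$ has the law $G$ conditioned on $I(Y_i)-\Pi_m$; let $\eta_i=0$ if this set is null. With $w_i=s(Y_i)v_m(Y_i)$ and $I_i=I(Y_i)-\eta_i$ we have
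$$
g_{Y_i}(x)=E\big(w_i\ind{x\in I_i}\mid Y_i\big),\qquad x\in\Pi_m .
$$
Jensen's inequality and symmetrization with independent random signs $\epsilon_i$ give
$$
E\sup_{\Pi_m}\Phi^2\le4E\sup_x\Big(\sum_i\epsilon_iw_i\ind{x\in I_i}\Big)^2\lesssim k\,Ev_m(Y)^2 .
$$
For the last step, write each indicator as a difference of indicators of two half-lines. Conditionally on all $(w_i,I_i)$, and after ordering the endpoints, each of the two resulting sums runs through the partial sums of independent centered variables, so Doob's inequality applies.

Finally, $v_m\le2\gamma$ and $\sum_mv_m\le2$, so $\sum_mv_m^2\le4\gamma$. The right-hand side of \eqref{phi} is therefore $\lesssim\gamma\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Until Step 7 there are finitely many weights. Normalize them by $\sum_jd_j^2=1$ and put
$$
\e=2\sum_j|d_j|^3,\qquad J=\{j:|d_j|\le\e\},\qquad\kappa=\sum_{j\in J}d_j^2\ge\tfrac12 .
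$$
We may assume that $\e\le10^{-3}$. For a measure $\lambda$, we now write $\lambda_j$ for its image under $x\mapsto d_jx$. We put $\lambda_A=\sum_{j\in A}\lambda_j$, and $\lambda_*$ is the sum over all $j$. For $j\in J$ and $l>0$,
$$
\min\big(1,d_j^2x^2/(\e l)^2\big)\ge(d_j/\e)^2\min(1,x^2/l^2).
$$
Hence \eqref{kr} gives, whenever $\sum_{j\in A\cap J}d_j^2\ge1/7$,
\begin{equation}\label{conc}
\Gamma(c\lambda_A,\e l)\lesssim\e\Big(\int\min(1,x^2/l^2)\,\lambda(dx)\Big)^{-1/2}.
\end{equation}
Here, and in \eqref{small} and \eqref{gam} below, $c$ may be any fixed positive number.

\medskip
\emph{Step 1. Splitting the law.} Since $\ID$ is closed under translations, we may assume that $0$ is a median of $\xi=\xi_1$. Realize $\xi$ so that $|\xi|=\varphi(u)$, where $u$ is uniform on $(0,1)$ and $\varphi$ is non-increasing. Put $L=\varphi(\e)$. If $L=0$, then $\PP(\xi\ne0)\le\e$ and \eqref{zai} gives the result. Otherwise define
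$$
q=\min\big\{10^{-2},\ 2\PP(|\xi|>\sqrt\e L)\big\}\ge2\e,\qquad y=\varphi(q)\le L .
$$
Then
\begin{equation}\label{lev}
\varphi>\sqrt\e L\ \text{ on }(0,q/2);\qquad\text{if }q<10^{-2},\text{ then }\varphi\le\sqrt\e L\ \text{ on }(q/2,1).
\end{equation}
As $0$ is a median, $|E(\xi\mid u>q)|\le y/(2(1-q))\le2y/3$. Subtract this conditional mean from $\xi$, keeping $u$ and $\varphi$ unchanged. From now on,
\begin{equation}\label{cent}
E\xi\ind{u>q}=0,\qquad|\xi|\le2y\ \text{ if }u>q,\qquad\varphi(u)/3\le|\xi|\le2\varphi(u)\ \text{ if }u\le q .
\end{equation}
Let $F[u_1,u_2]$ denote the measure $\PP(\xi\in\cdot\,,\ u_1<u\le u_2)$, and put
$$
V=F[0,q],\qquad W=F[q,1],\qquad s^2=\int x^2\,W(dx),\qquad G_0=\prod_jB(V_j).
$$

\medskip
\emph{Step 2. The small values.} We show that
\begin{equation}\label{gauss}
\rho\big(\mathcal L(S),\ \mathcal N(0,s^2)\,G_0\big)\lesssim\e .
\end{equation}
If $y=0$ the two laws coincide, so let $y>0$. We first claim that
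\begin{equation}\label{small}
\Gamma(cV_J,\e y)\lesssim\e .
\end{equation}
For $q=10^{-2}$ this follows from \eqref{conc} and \eqref{cent}. For $q<10^{-2}$ put $V'=F[0,\e]$ and $V''=F[q-\e,q]$, so that $V'+V''\le V$. Let $Z_0,Z_1,Z_2$ be independent, where $Z_0$ has characteristic function $\exp(-c\psi_{V'_J})$ and $Z_1,Z_2$ have characteristic function $\exp(-c\psi_{V''_J}/2)$. By \eqref{conc}--\eqref{cent},
$$
Q(\mathcal L(Z_0),\e L)\lesssim\sqrt\e,\qquad Q(\mathcal L(Z_1),\e y)\lesssim\sqrt\e,\qquad EZ_1^2\lesssim(\e L)^2 .
$$
If $Z_1+Z_2$ falls in an interval of length $\e y$ at distance at least $k\e L$ from the origin, then one of the two summands has modulus at least $k\e L/2$. By Chebyshev's inequality for that summand and the concentration bound for the other, this event has probability $\lesssim\sqrt\e/(1+k^2)$.

Now let $I$ be any interval of length $\e y$. For $k=0,1,\dots$, the distance from $Z_0$ to $I$ lies in $[k\e L,(k+1)\e L)$ with probability $\lesssim\sqrt\e$. Summing over $k$ gives $\PP(Z_0+Z_1+Z_2\in I)\lesssim\e$. The reverse inequality in \eqref{ess} now yields \eqref{small}.

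Let $f=\hat W+\hat V$ and $f_1(t)=e^{-s^2t^2/2}\widehat{B(V)}(t)$. Recall that $1-|f(t)|^2$ is the integral of $1-\cos t(x-x')$ with respect to $(W+V)\otimes(W+V)$. For $|t|\le1/(2y)$, applying \eqref{el2} to the parts $W\otimes W$ and $V\otimes W$ gives
$$
s^2t^2\lesssim1-|f(t)|^2,\qquad(1-q)\psi_V(t)\le1-|f(t)|^2+qs^2t^2 .
$$
So in this range $|f|$ and $|f_1|$ are at most $\exp(-cs^2t^2-c\psi_V)$, and the exponent is bounded. Next,
$$
f-f_1=\big(\hat W+q-e^{-s^2t^2/2}\big)+(\hat V-q)\big(1-e^{-s^2t^2/2}\big).
$$
The law $W+q\delta_0$ is centered, has variance $s^2$ and is carried by $[-2y,2y]$. Hence the first term is $O(ys^2|t|^3)$ for all $t$. For the second term we use
$$
|\hat V(d_jt)-q|\le(2+|d_j|/\e)\,w(t),\qquad w(t):=\Big(\int\min(1,\e^2t^2x^2)\,V(dx)\Big)^{1/2}.
$$
By \eqref{tel}, with $c_j=0$ for $j\notin J$, we obtain for $|t|\le1/(2\e y)$
$$
\Big|\prod_jf(d_jt)-\prod_jf_1(d_jt)\Big|\lesssim\big(\e y|t|+w(t)\big)\,s^2t^2\exp\big(-cs^2t^2-c\psi_{V_J}(t)\big).
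$$

Integrate this against $dt/|t|$. The term with $\e y|t|$ contributes $\lesssim\e$ by \eqref{small}. By \eqref{conc}, the contribution of the term with $w$ over $2^{k-1}<|t|\le2^k$ is
$$
\lesssim4^ks^2e^{-c4^ks^2}\,w(2^k)\,\Gamma(cV_J,2^{-k})\lesssim\e\,4^ks^2e^{-c4^ks^2},
$$
and the sum over $k\in\bz$ is $\lesssim\e$. By \eqref{ess} and \eqref{small}, both laws in \eqref{gauss} have concentration $\lesssim\e$ at the scale $2\e y$. Thus \eqref{smooth} proves \eqref{gauss}.

It remains to approximate $G_0$. If $q\le8\e$, this is done by \eqref{zai}. We therefore assume that $q>8\e$.

\medskip
\emph{Step 3. The approximating law.} Write
$$
V=R+(1-\e)M,\qquad R=F[0,\e],\qquad M=F[\e,q]/(1-\e).
$$
Then $|R|=\e$, $|M|\le q$, and $M$ is carried by $[-2L,2L]$. Let $U=B(M)$, let $\bar U$ be its reflection about the origin, and put
$$
\tilde R=R\bar U,\qquad\mu=\int x\,M(dx),\qquad\sigma^2=\int x^2M(dx),\qquad h=\e\varphi(q/4),\qquad\gamma=\e/\sqrt q .
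$$
Note that $0<h\le\e L$ and $|\mu|\le\sigma$. The measure $M$ gives mass at least $q/8$ to $\{|x|\ge\varphi(q/4)/3\}$. Therefore, for $A$ as in \eqref{conc},
\begin{equation}\label{gam}
\Gamma(cM_A,h)\lesssim\gamma .
\end{equation}

The variance of $e(M)$ exceeds that of $U$ by $\mu^2$. We remove the excess with the help of a measure $N$, a random shift $Y$ and a signed measure $\zeta$. If $\mu^2\le\e\sigma^2$, we take all three to be zero, and the estimates involving them below are trivial.

Otherwise let $M'$ be the restriction of $M$ to $[-r,r]$, where $r=2\sigma^2/|\mu|$, and put $v^2=\int x^2M'(dx)$. Since $\int_{|x|>r}|x|\,M(dx)\le|\mu|/2$, the Cauchy--Schwarz inequality gives $\mu^2/4\le qv^2$. Set
$$
N=\theta M',\qquad\theta=\mu^2/v^2\le4q .
$$
In both cases we have
\begin{equation}\label{N}
N\le4qM,\qquad\Big|\int x^2N(dx)-\mu^2\Big|\le\e\sigma^2,\qquad\int|x|^3N(dx)\le2\sigma^3 .
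\end{equation}

Let $Y$ have law $e(N_*)$. Its variance is $\mu^2$, so the event $\Omega_0=\{|Y-EY|\le2|\mu|\}$ has probability at least $3/4$. To restore the mean, define
$$
\zeta(dx)=\tau x\,M'_J(dx),\qquad\tau=\frac{EY-Y}{\kappa v^2},\qquad\text{so that}\quad\int x\,\zeta(dx)=EY-Y .
$$
The measure $M'_J$ is carried by $[-\e r,\e r]$. On $\Omega_0$ we have $|\tau x|\le8\e\sigma^2/v^2\le32q$ on this interval, and
\begin{equation}\label{tilt}
\int\tau^2x^2M'_J(dx)\le32q,\qquad\int|\tau x|\,x^2M'_J(dx)\le2|\mu|\e r=4\e\sigma^2 .
\end{equation}
In particular, $\nu:=M_*-N_*+\zeta\ge(1-36q)M_*\ge M_*/2$ on $\Omega_0$. On this event define
$$
D=\delta_Y\,e(\nu)\,e(\tilde R_*)\in\ID,\qquad K=\delta_Y\,e(\nu)\prod_jB(\tilde R_j).
$$
By \eqref{zai}, $\rho(K,D)\lesssim\e$. We write $E_0$ for integration over $\Omega_0$, and we shall prove that $E_0\,\rho(G_0,D)\lesssim\e$. The comparison passes through the laws
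$$
D_0=e(V_*),\qquad D_1=e(M_*+\tilde R_*),\qquad D_2=\delta_Y\,e(M_*-N_*+\tilde R_*).
$$

\medskip
\emph{Step 4. Short intervals.} Since $d_j^2\le\e^2$ on $J$, the indices can be divided into three groups $A$, each with $\sum_{j\in A\cap J}d_j^2\ge1/7$. By \eqref{el1}, \eqref{ess} and \eqref{gam}, both $\prod_{j\in A}B(V_j)$ and $e(V_A)$ have concentration $\lesssim\gamma$ at the scale $h$. Apply Proposition \ref{prop1} to one group at a time, with the other two serving as $G_1,G_2$. This gives
$$
\|G_0-D_0\|_h\lesssim q^{2/3}\gamma\le\e .
$$

Each jump of $e(\tilde R_j)$ is the difference of a variable with law $R_j/\e$ and a variable with law $U_j$. Adding up the two components separately, we see that $e(\tilde R_*)$ is the law of $Z-T$, where $Z$ has law $e(R_*)$ and $T$ has law $e(\e U_*)=e(\e M_*)$. These two variables are dependent. Let $T'$ be a copy of $T$ independent of $(Z,T)$, and let $G=e((1-\e)M_*)$. Then $D_0=E(\delta_ZG)$ and $D_1=E(\delta_{Z-T+T'}G)$. Translation invariance and Proposition \ref{prop2} give
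$$
\|D_0-D_1\|_h\le E\|\delta_TG-\delta_{T'}G\|_h\le2E\|\delta_TG-e(M_*)\|_h\lesssim\sqrt\e\,\gamma\le\e .
$$
The same proposition, applied to $N_*\le4qM_*$, gives $E\|D_1-D_2\|_h\lesssim\sqrt q\,\gamma=\e$.

Finally, put $\lambda=M_*/2-N_*\ge0.46\,M_*$. On $\Omega_0$ we have $\lambda+\zeta\ge0$ and
$$
D-D_2=\delta_Y\,e(\tilde R_*)\,e(M_*/2)\,\big(e(\lambda+\zeta)-e(\lambda)\big).
$$
The likelihood ratio of the Poisson point processes with intensities $\lambda+\zeta$ and $\lambda$ has second moment $\exp\int(d\zeta/d\lambda)^2d\lambda$, which is $1+O(q)$ by \eqref{tilt}. Hence the last factor has total variation $\lesssim\sqrt q$. As $Q(e(M_*/2),h)\lesssim\gamma$, we get $\|D-D_2\|_h\lesssim\e$. Collecting these bounds and using $\|D-K\|_h\le2\rho(D,K)$, we obtain
\begin{equation}\label{local}
E_0\|G_0-K\|_h\lesssim\e .
\end{equation}

\medskip
\emph{Step 5. Low frequencies.} We work on $\Omega_0$ and put $\psi=\psi_{M_*}+\psi_{R_*}$. By \eqref{el2},
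$$
\psi_R\le2\psi_{\tilde R}+2\e\psi_M,\qquad\psi_{\tilde R}\le2\psi_R+2\e\psi_M .
$$
Together with \eqref{el1}, this shows that the characteristic functions of $G_0,D_0,D_1,D_2,D$ and $K$ all have modulus at most $e^{-\psi/4}$. Define
$$
\chi=\hat M-|M|=\hat U-1,\qquad g(t)=\exp\Big\{\chi(t)-\int(e^{itx}-1-itx)N(dx)\Big\},
$$
so that $|g|\le e^{-\psi_M/2}$. For $\sigma|t|\le1/2$ we have $|\chi|\le\sigma|t|$ and $\chi=i\mu t+O(\sigma^2t^2)$. Hence
$$
\ln\hat U=\chi+\mu^2t^2/2+O(\sigma^3|t|^3).
$$
By \eqref{N}, the exponent in $g$ has the same expansion, up to $O(\e\sigma^2t^2)$. It follows that
$$
|g-\hat U|\lesssim\e\sigma^2t^2+\sigma^3|t|^3,
$$
and for $\sigma|t|>1/2$ this is trivial. Furthermore, $\widehat{B(V)}=(1-\e)\hat U+\hat R$, and therefore
$$
\big|\widehat{B(V)}-\hat U\widehat{B(\tilde R)}\big|=|\hat R|\,(1-|\hat U|^2)\le\e\sigma^2t^2 .
$$
This cancellation is the reason for replacing $R$ by $\tilde R$.

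By the choice of $\tau$ and by \eqref{tilt},
$$
\hat K(t)=e^{\eta(t)}\prod_jg(d_jt)\widehat{B(\tilde R)}(d_jt),\qquad\eta(t):=\int(e^{itx}-1-itx)\,\zeta(dx)=O(\e\sigma^2t^2).
$$
The product has modulus at most $e^{-\psi/4}$, as does $\hat K$. Thus omitting $e^\eta$ causes an error of at most $|\eta|e^{-\psi/4}$. Now \eqref{tel}, with $\sum_jd_j^2=1$ and $\sum_j|d_j|^3=\e/2$, gives
$$
|\hat G_0(t)-\hat K(t)|\lesssim\e(\sigma^2t^2+\sigma^3|t|^3)e^{-\psi(t)/4}.
$$
For $|t|\le1/(\e L)$ we have $\psi\ge\psi_{M_J}\ge\sigma^2t^2/6$ by \eqref{el2}. Consequently,
\begin{equation}\label{low}
\int_{|t|\le1/(\e L)}|\hat G_0-\hat K|\frac{dt}{|t|}\lesssim\e .
\end{equation}

\medskip
\emph{Step 6. The remaining frequencies.} By \eqref{el1} and \eqref{tel},
$$
|\hat G_0-\hat D_0|+|\hat D-\hat K|\lesssim q\psi e^{-c\psi}.
$$
The exponents of $\hat D_1$ and $\hat D_0$ differ by the sum, over the points $d_jt$, of the values of
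$$
\e\chi+\hat R\bar\chi=-2\e\psi_M+(\hat R-\e)\bar\chi .
$$
By \eqref{el1} this sum is $O(q\psi)$. The exponents of $\hat D$ and $\hat D_2$ differ by $\int(e^{itx}-1)\zeta(dx)$, which is $O(\sqrt{q\psi})$ by \eqref{tilt} and the Cauchy--Schwarz inequality. Lastly,
$$
|\hat D_2-\hat D_1|\le|e^{itY}-Ee^{itY}|\,e^{-\psi/4},\qquad E|e^{itY}-Ee^{itY}|^2\le2\psi_{N_*}\le8q\psi .
$$
Altogether, $E_0|\hat G_0-\hat K|\lesssim\sqrt q\,e^{-c\psi}$ for every $t$.

By \eqref{lev} and \eqref{cent}, the measure $F[q/4,q/2]\le M$ is carried by $\{\sqrt\e L/3\le|x|\le2\varphi(q/4)\}$. So \eqref{el2} gives $\psi(t)\ge cq\e L^2t^2$ for $|t|\le1/h$. For $k\ge0$ consider the part of this range where $2^k<\e L|t|\le2^{k+1}$. Use the lower bound just obtained for one half of $\psi$, and $\psi\ge\psi_{R_J}$ for the other half. The integral of $e^{-c\psi}dt/|t|$ over this part is then
$$
\lesssim e^{-c4^kq/\e}\,\Gamma(cR_J,2^{-k-1}\e L)\lesssim\sqrt\e\,e^{-c4^kq/\e},
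$$
by \eqref{conc}. Hence
\begin{equation}\label{mid}
E_0\int_{1/(\e L)<|t|\le1/h}|\hat G_0-\hat K|\frac{dt}{|t|}\lesssim\sqrt{q\e}\sum_{k\ge0}e^{-c4^kq/\e}\lesssim\sqrt{q\e}\cdot\frac\e q\le\e .
\end{equation}

Inserting \eqref{local}, \eqref{low} and \eqref{mid} in \eqref{smooth}, we get $E_0\,\rho(G_0,K)\lesssim\e$, and so $E_0\,\rho(G_0,D)\lesssim\e$. Since $\PP(\Omega_0)\ge3/4$, some value of $Y$ gives $\rho(G_0,D)\lesssim\e$. By \eqref{gauss}, the law $\mathcal N(0,s^2)D$ is the required approximation.

\medskip
\emph{Step 7. Infinitely many weights.} We may assume that $\ell=\ell(d)$ is smaller than a suitable absolute constant. Let $S^{(m)}$ be the partial sums of the series. For large $m$ there are $D^{(m)}\in\ID$ with $\rho(\mathcal L(S^{(m)}),D^{(m)})\lesssim\ell$. Choose $x_0>0$ with $\PP(|S^{(m)}|>x_0)\le\ell$ for all $m$. Then $D^{(m)}(|x|>x_0)\lesssim\ell$, so $-\ln|\hat D^{(m)}(t)|\lesssim\ell$ for $|t|\le\ell/x_0$.

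Averaging over these $t$ shows that the Gaussian components of $D^{(m)}$ have bounded variances, and that the L\'evy measures $\nu^{(m)}$ satisfy $\int\min(1,\ell^2x^2/x_0^2)\,\nu^{(m)}(dx)\lesssim\ell$. Deleting the jumps of modulus greater than $x_0/\ell$ thus changes $D^{(m)}$ by $O(\ell)$ in total variation. The resulting laws have bounded variances and bounded medians, so they are tight. Any weak limit point belongs to $\ID$. It is within $O(\ell)$ of $\mathcal L(S)$, because $\rho$ is lower semicontinuous under weak convergence.
\end{proof}

In the remaining proofs the implied constants may depend on the filter.

\begin{proof}[Proof of Theorem \ref{thm2}]
The first inequality in \eqref{gen} is Theorem \ref{thm1}. For the second we follow Ibragimov's argument \cite{IL}. Since $d_{n,j}-d_{n,j-1}=a_{1-j}-a_{n+1-j}$,
$$
d_{n,j}^2=\sum_{i\le j}(d_{n,i}-d_{n,i-1})(d_{n,i}+d_{n,i-1})\le4\|a\|\sigma_n,
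$$
and $\ell(d_n)\le\max_j|d_{n,j}|/\sigma_n$.

Put $A_k=\sum_{j\le k}a_j$. Then $d_{n,j}=A_{n-j}-A_{-j}$, so
\begin{equation}\label{sig}
\sum_{k=0}^{n-1}A_k^2\le\sigma_n^2\le4\sum_{k=0}^\infty A_k^2 .
\end{equation}
Thus $\sigma_n$ either tends to infinity or is bounded. In the first case $\Delta_n(a)\to0$ by \eqref{gen}.

In the second case let $\xi_j=\pm1$ with equal probabilities. The sums $S_n$ are uniformly sub-Gaussian, so a subsequence converges in law, together with all moments. The first non-zero coefficient $a_{j_0}$ occurs among the $d_{n,j}$ for every $n$. Hence the fourth cumulant of $S_n$ is $-2\sum_jd_{n,j}^4\le-2a_{j_0}^4$, and the limit has a negative fourth cumulant. It is therefore not infinitely divisible. As $\ID$ is weakly closed, $\Delta_n(a)$ does not tend to zero.

It remains to estimate $\ell(d_n)$ for $a_j\sim j^{-\beta}$. In case (ii) the $d_{n,j}$ are bounded, and $\sigma_n^2$ is at least of order $n$ by \eqref{sig}. In cases (i) and (iii), $|A_k|\sim k^{1-\beta}/|1-\beta|$. So $\sigma_n^3$ is at least of order $n^{9/2-3\beta}$, while
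$$
\sum_j|d_{n,j}|^3=O\Big(\sum_{k=1}^{2n}k^{3-3\beta}+\sum_{k>n}n^3k^{-3\beta}\Big).
$$
The right-hand side is $O(n^{4-3\beta})$, $O(\ln n)$ or $O(1)$ for $\beta<4/3$, $\beta=4/3$ or $\beta>4/3$, respectively. This gives the stated rates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The weights of $S_n$ are $1-r_k$ for $0\le k<n$, and $r_k-r_{n+k}$ for $k\ge0$. They are bounded and $\sigma_n^2\sim n$. Hence $\ell(d_n)=O(n^{-1/2})$, which gives the upper bound.

For the lower bound let $\xi_j$ be centered Bernoulli variables with parameter $p<1/2$, and put $w=p/(1-p)$. Their characteristic function $f$ satisfies
$$
-\ln|f(t)|=\sum_{l\ge1}\frac{(-1)^{l+1}w^l}{l}(1-\cos lt).
$$
This function is smooth, even and $2\pi$-periodic, and it vanishes at zero. Also $\sum_kr_{n+k}^2\to0$. Therefore, for every $m\in\bz$,
$$
-\ln|Ee^{2\pi imS_n}|\to\Lambda(m):=-2\sum_{k\ge0}\ln|f(2\pi mr_k)| .
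$$
The numbers $\Lambda(m+1)+\Lambda(m-1)-2\Lambda(m)$ are the Fourier coefficients of the symmetric signed measure
$$
H=\sum_{k\ge0}\sum_{l\ge1}\frac{(-1)^{l+1}w^l}{l}\,2(1-\cos2\pi lr_k)\,(\delta_{lr_k}+\delta_{-lr_k})
$$
on $\bbr/\bz$. It is finite because $\sum_kr_k^2<\infty$.

By \eqref{arith}, the point $x_0=2r_{k_0}$ of $\bbr/\bz$ is non-zero. Let $n_l$ be the number of pairs $(k,\pm)$ with $\pm lr_k\equiv x_0$. Then $n_1=0$ by \eqref{arith}, and $n_2\ge1$. Moreover, $n_l=O(l^2)$, since each such $|r_k|$ is at least $\operatorname{dist}(x_0,\bz)/l$. Hence
$$
H(\{x_0\})=2(1-\cos2\pi x_0)\big(-n_2w^2/2+O(w^3)\big)<0
$$
for small $p$. Fix such a $p$.

Suppose that $\rho(\mathcal L(S_n),D^{(n)})=o(n^{-1/2})$ along a subsequence, with $D^{(n)}\in\ID$. Integration by parts on $[-z\sqrt n,z\sqrt n]$ and Chebyshev's inequality give, for fixed $t$ and $z>0$,
$$
|Ee^{itS_n}-\hat D^{(n)}(t)|=O\Big((1+|t|z\sqrt n)\,\rho(\mathcal L(S_n),D^{(n)})+z^{-2}\Big).
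$$
Letting $n\to\infty$ and then $z\to\infty$, we find that $-\ln|\hat D^{(n)}(2\pi m)|\to\Lambda(m)$ along the subsequence.

By the L\'evy--Khinchin formula, the second difference in $m$ of $-\ln|\hat D^{(n)}(2\pi m)|$ equals a non-negative constant plus
$$
2\int\cos(2\pi mx)(1-\cos2\pi x)\,\nu^{(n)}(dx),
$$
where $\nu^{(n)}$ is the L\'evy measure of $D^{(n)}$. This is a positive definite sequence, and so is its limit. By Herglotz's theorem and the uniqueness of Fourier coefficients, $H\ge0$. This contradiction shows that $\liminf_n\sqrt n\,\rho(S_n,\ID)>0$.
\end{proof}

\end{document}
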